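# How Far Beyond Line-of-Sight? A Sharp Field-of-View Threshold for Three-Neighbor Localization of Stationary Lattice Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that cannot see enough landmarks can localize itself from camera bearings to other vehicles and their communicated positions. We ask how the resulting error grows with the distance $d$ from the landmarks. We consider stationary, locally observable fleets on a lattice, with landmarks in a half-space, where every vehicle views the same acyclic pattern of neighbors in distinct directions.

For three non-coplanar lines of sight, we prove that the Cramér–Rao bound is polynomial in $d$ if and only if each dihedral angle of the viewing trihedron and the opposite face angle sum to at least $\pi$. The root-mean-square error has order $d^{1/4}$ when all three inequalities are strict, and grows exponentially when one fails. Consequently, three-neighbor localization with polynomial error requires a field of view of at least $\arccos(-1/3)\approx109.47^\circ$, and this constant is sharp. On flat lattices with any number of neighbors, the equilibrium error of the observer of Wong et al. grows exponentially for almost all weights. Known orientations reduce it to $O(d^{1/2})$.

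## I. Introduction

Cameras and vehicle-to-everything communication allow connected vehicles to use one another as landmarks. Position information can then reach vehicles whose view of the infrastructure is blocked. Each relay also passes on its error, so the value of cooperation depends on how many relays the information survives.

Wong, Tang, Jiang, Johansson and Mårtensson [1] recently proposed a decentralized observer for this task, building on [2]. Each vehicle measures bearings to at least three predecessors in an acyclic graph. The bearings are expressed in its own camera frame, which removes the common orientation assumed in work such as [3]. Under an observability condition, the observer is locally exponentially stable. Angle-based methods [4], [5] cover other graphs. These convergence results do not determine how accuracy depends on the distance from the landmarks.

Error growth is better understood for other sensors. Relative position and pose measurements give variances that grow at most linearly [6], [7]. For sequential localization from ranges, [8] proves an upper bound that is exponential in the number of nodes. For a single camera, the singular configurations of three-point resection form the classical danger cylinder [9].

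The closest mechanism to ours comes from mechanics. Minimally rigid lattices can have conformal zero modes [10], their long-wave equations can be elliptic or hyperbolic [11], and disordered ones can amplify boundary displacements exponentially [12]. We borrow this viewpoint. To our knowledge, no criterion separating polynomial from exponential growth was known for camera networks.

For stationary, locally observable lattice fleets (Assumptions II.1, III.1 and III.2), our contributions are as follows:

1. We classify all non-coplanar three-neighbor patterns and obtain the sharp field-of-view threshold.
2. We prove exponential growth on flat lattices, for all weights with three neighbors and for almost all weights with more. We also show that known orientations prevent it.
3. In the exponential case, we show for the nonlinear equations that bearing accuracy $\epsilon$ supports a depth of order $\log(1/\epsilon)$. With three neighbors, no estimator does better in the worst case.
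4. We show that exponential growth survives any bounded, possibly aperiodic, pattern of displacements at most small amplitudes.

Section II gives preliminaries and Section III formulates the problem. Section IV states the results, Section V works through three scenarios, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notation

For a unit vector $g$, let $\Pi_g=I-gg^\top$. Let $S(g)y=g\times y$. Matrices carry the Frobenius norm. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants. Constants may depend on the sensing pattern, the direction of the landmark boundary and the weights, but not on the vehicle.

### B. Hyperbolic polynomials

A real homogeneous polynomial $P$ has the *half-plane property* [13] if $P(t)\ne0$ whenever all $\operatorname{Re}t_k>0$. By homogeneity, any other open half-plane bounded by a line through the origin can be used instead.

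The polynomial is *hyperbolic* in a real direction $u$ if $P(u)\neq0$ and $\lambda\mapsto P(\lambda u+y)$ has only real roots for every real $y$. The half-plane property implies hyperbolicity in every direction with positive coordinates. Gårding's theorem [14] states that hyperbolicity in one direction implies hyperbolicity throughout the connected component of $\{P\ne0\}$ containing it. For each such direction $u$, factoring $P(\lambda u+y)$ gives

$$|P(u+iy)|\ge |P(u)|\qquad\text{for all real }y. \tag{1}$$

### C. Lattice graphs

**Assumption II.1.** The pairwise non-parallel vectors $a_1,\dots,a_m\in\mathbb R^3$, $m\ge3$, generate a discrete lattice $\mathcal L$. A unit vector $\nu$ in their span satisfies $h_k:=\nu^\top a_k>0$ for all $k$. There is an agent at each $x\in\mathcal L$, with *depth* $d(x)=\nu^\top x$. Agents with $d(x)\le0$ are landmarks with known positions. The others are vehicles, and vehicle $x$ has neighbors $x-a_1,\dots,x-a_m$.

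This graph is acyclic, and each vehicle has finitely many ancestors. Non-parallelism means that no neighbor hides another. We call the fleet *flat* if the $a_k$ span a plane. We write $r_k=\|a_k\|$, $g_k=a_k/r_k$ and $\Pi_k=\Pi_{g_k}$.

## III. Problem Formulation

**Assumption III.1.** The agents are stationary. Vehicle $x$ has unknown position and unknown orientation $R(x)$. It measures

$$b_k(x)=R(x)^\top\frac{g_k+\eta_k(x)}{\|g_k+\eta_k(x)\|},$$

where the errors $\eta_k(x)\perp g_k$ are constant in time.

This describes a standing queue, a hovering swarm, or a single frame of a moving fleet. The estimator is not told that the vehicles lie on a lattice.

At zero velocity, the correction term in [1] is a positive definite matrix times the negative gradient of

$$J_x=\sum_k q_k\big\|\Pi_{b_k(x)}\hat R(x)^\top\big(\hat p(x)-\hat p(x-a_k)\big)\big\|^2 \tag{2}$$

with respect to the pose of vehicle $x$. Here $\hat p$ denotes inertial position estimates, and the weights $q_k>0$ are common to all vehicles. The estimate is therefore at rest exactly at the critical points of (2), whatever the Riccati gains.

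Write $\hat p(x)=x+\tilde p(x)$ and $\hat R(x)=e^{S(\theta(x))}R(x)$, and put $w_k=q_kr_k^2$. The quadratic part of (2) is

$$\sum_k w_k\big\|\Pi_k\big(\tilde p(x)-\tilde p(x-a_k)\big)/r_k+g_k\times\theta(x)-\eta_k(x)\big\|^2 .$$

For $t\in\mathbb C^m$, define

$$L(t)(\theta,p)=(t_k\Pi_kp+g_k\times\theta)_{k=1}^m,\qquad L_0=L(1/r_1,\dots,1/r_m).$$

**Assumption III.2.** The map $L_0$ is injective.

This is the observability condition of [1] for stationary agents. By the implicit function theorem, (2) then has a unique critical point near the true pose when $\eta(x)$ and the neighbors' errors are small. It is a smooth function of these errors, and the function is the same for every vehicle. Applying it vehicle by vehicle defines the *equilibrium*.

Let $W=\operatorname{diag}(w_kI_3)$, and let $B=[B_1\cdots B_m]$ consist of the position rows of $K=(L_0^\top WL_0)^{-1}L_0^\top W$. Then $B_k\Pi_k=B_k$, and $KL_0=I$ gives

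$$\operatorname{rank}B=3,\qquad \sum_kB_kS(g_k)=0,\qquad\sum_kB_k/r_k=I. \tag{3}$$

To first order, the equilibrium satisfies

$$\tilde p(x)=\sum_k B_k\,\tilde p(x-a_k)/r_k+B\eta(x), \tag{4}$$

with $\tilde p=0$ at landmarks. Let $\sigma(x)^2=\mathbb E\|\tilde p(x)\|^2$ in (4), where the $\eta_k(x)$ are independent standard Gaussians on the planes $g_k^\perp$.

**Remark III.1.** For $m=3$, $\sigma(x)^2$ is the Cramér–Rao bound per unit noise variance. Indeed, take any finite fleet that contains $x$ and is closed under taking neighbors. The Jacobian $\mathcal J$ from its unknown poses to its bearings is square and block triangular, with invertible diagonal blocks. The inverse Fisher matrix is $\mathcal J^{-1}\mathcal J^{-\top}$, and (4) computes the position part of $\mathcal J^{-1}\eta$.

**Problem III.1.** Under Assumptions II.1, III.1 and III.2, determine how $\sigma(x)$ grows with $d(x)$.

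## IV. Error Growth in Vision-Based Cooperative Localization

All three assumptions are in force from here on. By (3), the symbol of (4) is

$$N=I-\sum_k z_kB_k/r_k=\sum_kt_kB_k,\qquad t_k=(1-z_k)/r_k.$$

Let $\mathbb T_\gamma$ be the torus of points $z_k=e^{-\zeta^\top a_k}$, where $\zeta=\gamma\nu+i\xi$ and $\xi$ ranges over the real span of $\mathcal L$. Define

$$\gamma_*=\sup\big(\{0\}\cup\{\gamma>0:\det N\text{ has a zero on }\mathbb T_\gamma\}\big).$$

This is finite, since $N\to I$ as $\gamma\to\infty$. Appendix A shows that

$$\frac{\log\sigma(x)}{d(x)}\longrightarrow\gamma_*\qquad\text{as }d(x)\to\infty. \tag{5}$$

### A. Three neighbors in space

For linearly independent $g_1,g_2,g_3$, let $\alpha_k$ be the interior dihedral angle along $g_k$ of the cone that they span. Let $\varphi_k$ be the angle between the other two directions.

**Theorem IV.1.** Let $m=3$, with $a_1,a_2,a_3$ linearly independent. The following hold as $d(x)\to\infty$.

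1. If $\alpha_k+\varphi_k>\pi$ for all $k$, then $\sigma(x)\asymp d(x)^{1/4}$.
2. If $\alpha_k+\varphi_k\ge\pi$ for all $k$, then $\gamma_*=0$ and $\sigma(x)=O(d(x)^3)$.
3. If $\alpha_k+\varphi_k<\pi$ for some $k$, then $\gamma_*>0$, so $\sigma(x)$ grows exponentially.

The criterion involves neither the ranges nor $\nu$, so a vehicle can evaluate it from one image. We do not claim that the exponent 3 is optimal.

**Corollary IV.2.** In the setting of Theorem IV.1, suppose that the three lines of sight lie in a circular cone of full aperture $\psi$.

1. If $\psi<\arccos(-1/3)$, then $\gamma_*>0$.
2. If $\psi<\pi/2$, then $\gamma_*\ge\cos\psi/\max_kr_k$.

The threshold is sharp. Aperture $\arccos(-1/3)$ admits a pattern with polynomial growth, and every larger aperture admits one with $\sigma(x)\asymp d(x)^{1/4}$.

The proofs are in Appendices B–D.

### B. Flat fleets and known orientations

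For a flat fleet, write $g_k=(\cos\beta_k,\sin\beta_k)$ and $n_k=(-\sin\beta_k,\cos\beta_k)$ in its plane. Define the column vectors $u_k=(1,n_k/r_k)$ and $f_k=(1,\cos2\beta_k,\sin2\beta_k)$, and the polynomial

$$\chi(q)=\det\sum_k q_kr_k^2\,u_kf_k^\top .$$

**Theorem IV.3.** For a flat fleet, $\chi(q)\ne0$ implies $\gamma_*>0$. The polynomial $\chi$ is not identically zero, so growth is exponential for almost all weights. If $m=3$, it is exponential for all positive weights.

**Theorem IV.4.** Suppose that the orientations are known and (2) is minimized over position only. Then $\sigma(x)=O(d(x)^{1/2})$ as $d(x)\to\infty$, for every pattern, flat or not, and all positive weights.

The proofs are in Appendix E.

**Remark IV.1.** A camera with unknown orientation cannot detect a rotation or dilation of its neighborhood. In the plane, when $\chi\ne0$, the long-wave limit of (4) is the Cauchy–Riemann system. An acyclic network integrates this system away from the landmarks, which is an ill-posed Cauchy problem. The step from inertial bearings to camera-frame bearings thus changes the growth law, even though every vehicle remains observable.

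### C. Finite errors and irregular fleets

The next result concerns the nonlinear equilibrium.

**Theorem IV.5.** Suppose that $\gamma_*>0$.

1. There are $\delta,C>0$ with the following property. For every vehicle $x_0$, of depth $n$, there are bearing errors of size at most $Ce^{-\gamma_*n}$ for which the equilibrium exists up to depth $n$ and $\|\tilde p(x_0)\|\ge\delta$.
2. If $m=3$, these measurements are also the exact bearings, up to depth $n$, of a second fleet with the same landmarks. Every estimator using these data misplaces vehicle $x_0$ by at least $\delta/2$ in one of the two fleets.
3. For each $\gamma>\gamma_*$ there are $c_\gamma,C_\gamma>0$ with the following property. If all bearing errors are at most $\epsilon\le c_\gamma e^{-\gamma n}$, then the equilibrium exists up to depth $n$ and $\|\tilde p(x)\|\le C_\gamma\epsilon e^{\gamma d(x)}$ there.

Worst-case errors therefore reach a fixed small fraction of the spacing at depth $(1+o(1))\gamma_*^{-1}\log(1/\epsilon)$. Part 2 includes biased and centralized estimators.

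Finally, move each agent to $x+\tau v(x)$, where $v:\mathcal L\to\mathbb R^3$ is arbitrary subject to $\|v(x)\|\le1$. Keep the graph and weights, and let $\sigma_\tau(x)$ be the resulting first-order error. This allows irregular spacing and unequal camera heights.

**Theorem IV.6.** Suppose that $\gamma_*>0$, and let $\epsilon>0$. There are $\tau_0,n_0>0$, independent of $v$, such that for every vehicle with $d(x)\ge n_0$,

$$\sigma_\tau(x)\ge e^{(\gamma_*-\epsilon)d(x)}$$

for all $\tau\in[0,\tau_0]$ outside a set of measure at most $\epsilon\tau_0$. This set may depend on $x$ and $v$.

The proofs are in Appendices F and G.

## V. Example Scenarios

The following values are computed analytically from the formulas in the Appendix.

**1) Symmetric swarm.** Take equal ranges, equal face angles $\varphi$, and $\nu$ along the symmetry axis. For $90^\circ<\varphi<120^\circ$, the error has order $d^{1/4}$. For $\varphi<90^\circ$, the first column of (8) vanishes at $z=(-\rho,\rho,\rho)$, where $\rho=\tan^2(\varphi/2)$. The asymptotic growth factor per hop is therefore at least $\cot^2(\varphi/2)$. This equals $3$ at $60^\circ$ and about $13.9$ at $30^\circ$.

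**2) Asymmetric swarm.** Take $\varphi_2=\varphi_3=120^\circ$ and $0<\cos\varphi_1<1/4$. Throughout this family, all dihedral angles are obtuse and one face angle is acute. The error nevertheless changes from order $d^{1/4}$ to exponential as $\cos\varphi_1$ increases through $1/7$.

**3) Staggered traffic queue.** Take coplanar unit vectors $a_1,a_2,a_3$ at angles $-60^\circ,0^\circ,60^\circ$, with $\nu=a_2$. The determinant in (12) is a nonzero multiple of $t_1t_2+t_2t_3-t_1t_3$. It vanishes at $z=(-\frac12,\frac14,-\frac12)\in\mathbb T_{\log4}$. Asymptotically, the error at least quadruples per vehicle spacing, and each tenfold gain in camera accuracy adds at most $1.67$ spacings of usable depth.

## VI. Conclusion

For stationary lattice fleets, local observability does not ensure useful accuracy far from the landmarks. With three neighbors, polynomial error requires non-coplanar lines of sight and a field of view of at least $\arccos(-1/3)$. Known orientations remove this restriction.

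With four or more neighbors, our lower bounds concern the equilibrium of (2), and other estimators may do better. We have not classified spatial patterns with $m\ge4$, or the exceptional flat weights with $\chi(q)=0$. Filtering over time in moving fleets also remains open, since odometry then carries orientation information.

## VII. Appendix

### A. The growth rate

We adapt the standard stability analysis of multidimensional recursive filters. Let $G$ be the impulse response of (4). It is supported on the nonnegative integer combinations of the $a_k$, with $G(0)=I$ and $G(y)=\sum_kB_kG(y-a_k)/r_k$ for $y\ne0$. Its support has $O(1+n^3)$ points of depth at most $n$. Since $B$ has full row rank,

$$\sigma(x)^2\asymp V(d(x)),\qquad V(n):=\sum_{d(y)<n}\|G(y)\|^2 .$$

Let $\langle\cdot\rangle_\gamma$ denote the average over $\mathbb T_\gamma$. For large $\gamma$, the Neumann series gives $G(y)=\langle N^{-1}e^{\zeta^\top y}\rangle_\gamma$. The right side is holomorphic in $\gamma$ on $\operatorname{Re}\gamma>\gamma_*$, because $\operatorname{Im}\gamma$ only translates $\xi$. The identity therefore holds for all $\gamma>\gamma_*$, and gives $\|G(y)\|\le C_\gamma e^{\gamma d(y)}$. Using this with a slightly smaller $\gamma$, and then Parseval's identity, we obtain for every $\gamma>\gamma_*$

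$$\sum_y\|G(y)\|e^{-\gamma d(y)}<\infty,\qquad F(\gamma):=\sum_y\|G(y)\|^2e^{-2\gamma d(y)}=\langle\|N^{-1}\|^2\rangle_\gamma. \tag{6}$$

In particular, $V(n)\le e^{2\gamma n}F(\gamma)$, which proves the upper bound in (5). If $\gamma_*=0$, the lower bound follows from $G(0)=I$.

If $\gamma_*>0$, compactness gives $\zeta=\gamma_*\nu+i\xi$ and a complex unit vector $v_0$ with $Nv_0=0$. The *growing mode* $e^{\zeta^\top x}v_0$ solves the unforced recursion on all of $\mathcal L$. Setting it to zero at the landmarks introduces a bounded forcing supported on $0<d(x)\le\max_kh_k$. At a vehicle of depth $n\geq1$, Cauchy–Schwarz then gives $e^{\gamma_*n}\le Cn^{3/2}V(n)^{1/2}$. This proves (5).

For three independent offsets, (6) shows that the power series of $N^{-1}$ in $z$ converges absolutely on the corresponding polydisc. Hence, in that case,

$$\gamma>\gamma_*\ \text{ and }\ |z_k|\le e^{-\gamma h_k}\text{ for all }k\quad\Longrightarrow\quad\det N\ne0. \tag{7}$$

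### B. The three-neighbor determinant

Let $g_1,g_2,g_3$ be independent. With $\{j,k,l\}=\{1,2,3\}$, put

$$c_k=\cos\varphi_k,\quad s_k=\sin\varphi_k,\quad\kappa_k=-\cos\alpha_k,\quad D_k=c_jc_l-c_k,\quad E=1-c_1c_2c_3 .$$

The spherical law of cosines gives $D_k=s_js_l\kappa_k$. The spherical law of sines says that $(1-\kappa_k^2)/(1-c_k^2)$ is independent of $k$. The condition $\alpha_k+\varphi_k\ge\pi$ is equivalent to $\kappa_k\ge c_k$, and likewise for strict inequalities.

Consider the map $Z\eta=(g_k^\top\eta_j+g_j^\top\eta_k)_{(j,k)=(1,2),(2,3),(3,1)}$ on $\bigoplus_kg_k^\perp$. It is onto, since $\eta_1$ sets the first and third entries freely and $\eta_2$ then sets the second. Its kernel is therefore the three-dimensional space $\{(g_k\times\theta)_k\}$. By (3), $B$ has the same kernel, so $B$ is an invertible matrix times $Z$.

In the coordinates $(g_k^\top p)_k$, it follows that $N$ is a constant invertible matrix times

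$$T(t)=\begin{bmatrix}t_2-c_3t_1&t_1-c_3t_2&0\\0&t_3-c_1t_2&t_2-c_1t_3\\t_3-c_2t_1&0&t_1-c_2t_3\end{bmatrix}. \tag{8}$$

Its determinant is

$$P(t)=\sum_kD_kt_k(t_j^2+t_l^2)+2Et_1t_2t_3 .$$

The equation $P(1/r_1,1/r_2,1/r_3)=0$ is the single-camera singularity of [9]. For the network we need the complex zeros.

Put $X=2t_2t_3$ and $Y=t_2^2+t_3^2$. Then $P=A_2t_1^2+A_1t_1+A_0$, where

$$A_2=D_2t_2+D_3t_3,\qquad A_1=D_1Y+EX,\qquad A_0=t_2t_3(D_3t_2+D_2t_3).$$

Direct expansion gives

$$D_1E-D_2D_3=-c_1s_2^2s_3^2,\qquad E^2+D_1^2-D_2^2-D_3^2=(1+c_1^2)s_2^2s_3^2.$$

The discriminant $\Delta=A_1^2-4A_2A_0$ therefore satisfies

$$\Delta=s_2^2s_3^2\big[\kappa_1^2(Y^2-X^2)-2c_1XY+(1+c_1^2)X^2\big], \tag{9}$$

$$\kappa_1^2\Delta=s_2^2s_3^2\big[(\kappa_1^2Y-c_1X)^2+(1-\kappa_1^2)(\kappa_1^2-c_1^2)X^2\big]. \tag{10}$$

**Lemma VII.1.** If $\kappa_k\ge c_k$ for all $k$, then $\kappa_k\ge|c_k|$ for all $k$. The same holds with all inequalities strict.

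*Proof.* If all $c_k\le0$, then $\kappa_k=(c_jc_l+|c_k|)/(s_js_l)\ge|c_k|$.

Otherwise, say $c_1>0$. Then $D_1>0$, so $c_2c_3>c_1$. If $c_2>0$, we would also have $c_1c_3>c_2$, and hence both $c_2>c_1$ and $c_1>c_2$. Thus $c_2,c_3<0$. Now $D_2>c_2c_3^2-c_2>0$, and likewise $D_3>0$. The law of sines transfers $\kappa_1^2\ge c_1^2$ to the other indices.

Under the strict hypothesis, suppose that $\kappa_k=|c_k|$ for one $k$. The law of sines gives equality for all $k$, which forces all $c_k<0$. The formula in the first case then gives $\kappa_k>|c_k|$, a contradiction. ∎

**Lemma VII.2.** $P$ has the half-plane property if and only if $\kappa_k\ge c_k$ for all $k$.

*Proof of necessity.* We have $P(1,1,1)=2\prod_k(1-c_k)>0$ and $P(\epsilon,1,\epsilon^2)=D_1\epsilon+O(\epsilon^2)$. So if $\kappa_1<0$, there is a zero with positive coordinates.

If $0\le\kappa_1<c_1$, choose $t_2,t_3>0$ with $X=c_1Y$. By (9),

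$$\Delta=s_2^2s_3^2(1-c_1^2)(\kappa_1^2-c_1^2)Y^2<0.$$

Hence there is a nonreal root $t_1$, and $t_1,t_2,t_3$ lie in a common open half-plane. The other indices follow by relabeling.

*Proof of sufficiency.* By Lemma VII.1, $\kappa_k\ge|c_k|$. Suppose first that some $D_k$ vanishes, say $D_1$. Then $c_1=c_2c_3=0$, and we may take $c_2=0$. Thus $P=t_3\big(D_3(t_1^2+t_2^2)+2t_1t_2\big)$ with $0\le D_3<1$. This is a product of nonzero linear forms with nonnegative coefficients, so it has the property.

Now let all $D_k>0$. Fix real $(t_2,t_3)\ne0$. The polynomial in $t_1$ is not identically zero. Indeed, $A_2=A_0=0$ forces $t_3=-t_2$, and then

$$A_1=-2(1+c_1)(1-c_2c_3)t_2^2\ne0.$$

By (10), all its roots are real. The same holds for every permutation of the variables.

Consider $t_1\mapsto P(t_1,t_2,1)$ for $\operatorname{Im}t_2>0$. Its leading coefficient is nonzero. It has no real root, since real $t_1$ and $t_3=1$ would force $t_2$ to be real. The number of its roots in the upper half-plane is therefore independent of $t_2$.

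At $t_2=1$, the polynomial is $(D_2+D_3)(t_1^2+1)+2(D_1+E)t_1$. It has two simple negative roots, because

$$D_1+E-D_2-D_3=(1-c_1)(1+c_2)(1+c_3)>0.$$

At either root $\lambda$, we have $\partial_1P=(D_2+D_3)(\lambda-1/\lambda)$ and $\partial_2P=D_3(1-\lambda^2)$. Thus

$$\frac{d\lambda}{dt_2}=\frac{\lambda D_3}{D_2+D_3}<0.$$

Both roots enter the lower half-plane as $t_2$ enters the upper one. Hence $P(t_1,t_2,1)\ne0$ whenever $\operatorname{Im}t_2>0$ and $\operatorname{Im}t_1\ge0$.

Finally, let all $\operatorname{Re}t_k>0$. Relabel so that $\arg t_3\le\arg t_1\le\arg t_2$, and divide by $t_3$. Either all coordinates become positive, in which case $P>0$, or the preceding conclusion applies. ∎

### C. Proof of Theorem IV.1

*Parts 2 and 3.* If $\gamma_*=0$, then (7) gives $P\ne0$ on the product of the discs $|1-r_kt_k|<1$. Every $t$ with positive real parts has a small positive multiple in this product. So $P$ has the half-plane property, and Lemma VII.2 proves Part 3.

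Under the hypothesis of Part 2, the same lemma gives $\gamma_*=0$. On $\mathbb T_\gamma$ with $0<\gamma\le1$, we have $\operatorname{Re}t_k\ge c\gamma$. The coefficients of $P$ are nonnegative, so (1) gives $|P|\ge c\gamma^3$. Hence $V(n)\le e^2F(1/n)\le Cn^6$.

For Part 1, we have $\kappa_k>|c_k|$ and $D_k>0$. We first show that

$$F(\gamma)\asymp\gamma^{-1/2}\qquad\text{as }\gamma\downarrow0. \tag{11}$$

*Smoothness of the cubic.* By (10), $\Delta$ is a nonzero multiple of $(Y-\beta X)(Y-\bar\beta X)$ with $\beta$ nonreal. It therefore has four distinct linear factors.

If $\nabla P(t)=0$, then $P(t)=0$ by Euler's identity. The identity $\Delta=(\partial_1P)^2-4A_2P$ then shows that $\Delta$ and $\nabla\Delta$ vanish, so $t_2=t_3=0$. Now $\partial_2P=D_2t_1^2$ forces $t=0$. By homogeneity, $\|\nabla P\|\ge c\|t\|^2$ on $\mathbb C^3$. Cramer's rule gives

$$\|N^{-1}\|\le C\|\nabla P\|/|P|.$$

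*Upper bound in (11).* Fix $z_2,z_3$ on the torus. Put $y_k=\operatorname{Re}t_k$, $\mu=\min(y_2,y_3)$ and $M=\max(y_2,y_3)$. At $(y_2,y_3)$, we have $A_2>0$, $0<A_1\le CM^2$ and $A_0\ge c\mu M^2$. So for a fixed small $\epsilon>0$, $P(y_1,y_2,y_3)>0$ whenever $y_1\ge-\epsilon\mu$.

This ray lies in the component of $\{P\ne0\}$ containing the positive orthant. By (1), both roots $\lambda_1,\lambda_2$ of $P(\cdot,t_2,t_3)$ have real part below $-\epsilon\mu$. The average of $|t_1-\lambda_j|^{-2}$ over $\arg z_1$ is then

$$\frac{r_1^2}{|1-r_1\lambda_j|^2-|z_1|^2}\le\frac{r_1}{2\epsilon\mu}.$$

Now use $\partial_1P/P=\sum_j(t_1-\lambda_j)^{-1}$, the bound $1/\mu\le1/y_2+1/y_3$, and $\langle1/y_k\rangle_\gamma=r_k(1-e^{-2\gamma h_k})^{-1/2}$. They give $\langle|\partial_1P/P|^2\rangle_\gamma\le C\gamma^{-1/2}$. The other two partial derivatives are treated in the same way.

*Lower bound in (11).* Write $z_k=e^{-\gamma h_k-i\omega_k}$ and restrict to

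$$\omega_1\in[\pi/2,\pi],\qquad|\omega_2|\le\sqrt\gamma,\qquad|D_2\omega_2/r_2+D_3\omega_3/r_3|\le\gamma .$$

This set has measure $\asymp\gamma^{3/2}$. On it, $t_k=i\omega_k/r_k+O(\gamma)$ for $k=2,3$. Thus $A_2$, $A_1$, $A_0$ and $P$ are all $O(\gamma)$. Also $|t_1|\ge1/r_1$ and $T(t_1,0,0)$ has rank two, so the adjugate of $T(t)$ is bounded away from zero. Hence $\|N^{-1}\|\ge c/\gamma$ on this set, which proves (11).

*Conclusion.* Splitting the sum defining $F$ at depth $n$ gives, for any $\ell>0$,

$$F(\ell/n)-e^{-\ell}F\big(\ell/(2n)\big)\le V(n)\le e^2F(1/n).$$

For a sufficiently large fixed $\ell$, (11) yields $V(n)\asymp n^{1/2}$. ∎

### D. Proof of Corollary IV.2

Suppose that $\gamma_*=0$, so all $D_k\ge0$. Let $H$ be the inverse of the Gram matrix of the $g_k$. Its diagonal entries are at least one, and its off-diagonal entries are positive multiples of the $D_k$.

We may assume $\psi<\pi$. There is a unit vector $u$ with $y_k:=u^\top g_k\ge\cos(\psi/2)>0$ for all $k$. Then

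$$1=y^\top Hy\ge3\cos^2(\psi/2),$$

so $\cos\psi\le-1/3$. This proves Part 1.

If $\psi<\pi/2$, then all $c_k\ge\cos\psi>0$. Let $r=\max_kr_k$. The first column of (8) vanishes at $t=(1,c_3,c_2)/r$. At this point,

$$0\le z_k\le1-r_k\cos\psi/r\le e^{-h_k\cos\psi/r}.$$

Part 2 follows from (7).

For sharpness, take $c_1=c_2=c_3\in(-1/2,0]$. Then $\kappa_k=-c_k/(1+c_k)\ge c_k$, strictly if $c_k<0$. Assumption III.2 holds because $P>0$ on the positive orthant. The directions lie in a cone with $\cos^2(\psi/2)=(1+2c_1)/3$, which gives every aperture in $[\arccos(-1/3),\pi)$. ∎

### E. Proofs of Theorems IV.3 and IV.4

*Theorem IV.3.* Take $p$ in the plane and $\theta=(0,0,-\vartheta)$. The $k$th component of $L(t)(\theta,p)$ is $(\vartheta+t_kn_k^\top p)n_k$. Assumption III.2 therefore implies that the $u_k$ span $\mathbb R^3$.

Any three $f_k$ are independent, because the points $(\cos2\beta_k,\sin2\beta_k)$ are distinct points of a circle. The Cauchy–Binet formula gives

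$$\chi=\sum_{|I|=3}\Big(\prod_{k\in I}w_k\Big)\det(u_k)_{k\in I}\,\det(f_k)_{k\in I}.$$

This is a nonzero polynomial, and a single monomial if $m=3$.

For the above $(\theta,p)$, the equation $L_0^\top WL(t)(\theta,p)=0$ has a nonzero solution exactly when

$$\det\sum_kw_ku_k\,(1,\ t_kn_k^\top)=0. \tag{12}$$

Such a solution has $p\ne0$, since $KL(t)(\theta,0)=(\theta,0)$. By (3), it satisfies $Np=0$.

For small complex $\zeta$ in the plane, $t_k=g_k^\top\zeta+O(\|\zeta\|^2)$, and

$$\big(1,\ (g_k^\top\zeta)n_k^\top\big)=\frac12f_k^\top\begin{bmatrix}2&-\zeta_2&\zeta_1\\0&\zeta_2&\zeta_1\\0&-\zeta_1&\zeta_2\end{bmatrix}.$$

The last two rows are the symbol of the Cauchy–Riemann equations. The determinant in (12) thus equals

$$\tfrac14\chi(q)(\zeta_1^2+\zeta_2^2)+O(\|\zeta\|^3).$$

Set $\zeta=\epsilon(\lambda\nu+i\nu^\perp)$, where $\nu^\perp$ is a unit normal to $\nu$ in the plane. After division by $\epsilon^2$, the determinant converges uniformly on $|\lambda-1|\le1/2$ to $\chi(q)(\lambda^2-1)/4$. If $\chi(q)\ne0$, Rouché's theorem gives a zero in this disc for small $\epsilon>0$. It lies on $\mathbb T_\gamma$ with $\gamma=\epsilon\operatorname{Re}\lambda>0$. ∎

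*Theorem IV.4.* With known orientations, the recursion is

$$\sum_kq_k\Pi_k\big(\tilde p(x)-\tilde p(x-a_k)\big)=\sum_kq_kr_k\eta_k(x).$$

The matrix $H_0=\sum_kq_k\Pi_k$ is positive definite. Appendix A applies with $N=H_0^{-1}H$, where $H=\sum_kq_k(1-z_k)\Pi_k$.

On $\mathbb T_\gamma$, we have $H+H^*\succeq c\min(\gamma,1)I$, so $H$ is invertible for every $\gamma>0$. For $\gamma\le1$, it follows that

$$H^{-1}+H^{-*}\succeq c\gamma H^{-1}H^{-*}.$$

Since $G(0)=I$, we have $\langle H^{-1}\rangle_\gamma=H_0^{-1}$. Taking traces and averaging gives $F(\gamma)\le C/\gamma$. Hence $V(n)\le Cn$. ∎

### F. Proof of Theorem IV.5

We use the usual bootstrap from linear to nonlinear instability. Fix $\gamma\ge\gamma_*$ and put $U(x)=Ae^{\gamma(d(x)-n)}$. Suppose that, up to depth $n$, we have $\|\eta(x)\|\le C_0U(x)$ and the solution $p_{\rm lin}$ of (4) satisfies $\|p_{\rm lin}(x)\|\le U(x)$. We claim that if $A$ is small, independently of $n$, then the equilibrium exists and

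$$\|\tilde p(x)-p_{\rm lin}(x)\|\le U(x)/4\qquad\text{for }d(x)\le n. \tag{13}$$

We induct over the finitely many ancestors of $x$. They satisfy $\|\tilde p\|\le2U\le2A$, so the smooth local solution map is defined at $x$. Its Taylor remainder is at most $CU^2$ at $x$ and at each ancestor. Since $2\gamma>\gamma_*$, (6) gives

$$\|\tilde p(x)-p_{\rm lin}(x)\|\le CU(x)^2\sum_y\|G(y)\|e^{-2\gamma d(y)}\le C'AU(x).$$

This proves (13) for small $A$.

For Part 1, take $\gamma=\gamma_*$ and the growing mode of Appendix A. Choose the phase of $v_0$ so that $\|\operatorname{Re}v_0\|\ge1/2$. Set $p_{\rm lin}(x)=A\operatorname{Re}(e^{\zeta^\top(x-x_0)}v_0)$ at vehicles, and zero at landmarks.

The required forcing is $O(U)$ and is supported on $0<d(x)\le\max_kh_k$. Since $B$ is onto, bearing errors that are $O(U)$ on this layer and zero elsewhere produce it. They have size $O(e^{-\gamma_*n})$. By (13), $\|\tilde p(x_0)\|\ge A/4=:\delta$.

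For Part 2, the map from a pose to its three bearings is a local diffeomorphism. The nearby critical point of (2) therefore fits the measurements exactly, and the equilibrium poses form the second fleet. The triangle inequality gives the bound $\delta/2$.

For Part 3, (6) gives $\|p_{\rm lin}(x)\|\le C_\gamma\epsilon e^{\gamma d(x)}$. Apply (13) with $A=C_\gamma\epsilon e^{\gamma n}$. ∎

### G. Proof of Theorem IV.6

Fix $\epsilon'>0$ and put $\gamma=\gamma_*+\epsilon'$. The coefficients of (4) are real analytic in the offsets. For the displaced fleet, they therefore extend holomorphically to a disc in $\tau$ and change by $O(|\tau|)$, uniformly in $x$ and $v$.

Let $G_\tau(x,y)$ be the response at $x$ to a unit forcing at vehicle $y$. By (6), convolution with $G$ is bounded in the norm $\sup_xe^{-\gamma d(x)}\|p(x)\|$. A Neumann series gives $\tau_0>0$ and $C\ge1$, independent of $v$, such that

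$$\|G_\tau(x,y)\|\le Ce^{\gamma d(x)}\qquad\text{for complex }|\tau|\le2\tau_0 .$$

Let $n=d(x)$ be large. By (5) and the polynomial count of ancestors, some entry $f(\tau)$ of some $G_\tau(x,y)$ satisfies $|f(0)|\ge e^{(\gamma_*-\epsilon')n}$. Thus $u=\log(Ce^{\gamma n}/|f|)$ is nonnegative on the disc, and $u(0)\le3\epsilon'n$.

We claim that, for an absolute constant $C_1$,

$$\frac1{\tau_0}\int_0^{\tau_0}u(\tau)\,d\tau\le C_1u(0). \tag{14}$$

By Blaschke factorization, $u$ is a nonnegative harmonic function plus a sum of Green functions of the disc $|\tau|<2\tau_0$. Harnack's inequality gives (14) for the harmonic part, and for each Green function whose pole has modulus at least $3\tau_0/2$. Every other Green function is at least $\log(4/3)$ at the origin. Its mean over $[0,\tau_0]$ is bounded by an absolute constant, since its singularity is logarithmic. Summing proves (14).

Choose $\epsilon'\le\epsilon^2/(6C_1)$. By Markov's inequality, $u\le\epsilon n/2$ on $[0,\tau_0]$ outside a set of measure $\epsilon\tau_0$. For small real $\tau$, the perturbed matrices $B$ have smallest singular value bounded away from zero. Outside the exceptional set, therefore,

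$$\sigma_\tau(x)\ge c|f(\tau)|\ge ce^{(\gamma_*-\epsilon/2)n}.$$

This is at least $e^{(\gamma_*-\epsilon)n}$ for large $n$. ∎
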